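\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\mt}{m_{\rm test}}
\newcommand{\me}{m_{\rm est}}

\newtheorem{thm}{\textbf{Theorem}}[section]
\newtheorem{cor}{\textbf{Corollary}}[section]
\newtheorem{lem}{\textbf{Lemma}}[section]

\title{\Large \textbf{Non-Isotropic Gaussian Shape Inference Via Singular Values Needs Factorially Many Specimens in the Worst Case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

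\begin{document}
\maketitle

\begin{abstract}
The cone and the disk of a figure of $N$ landmarks are its singular values, before and
after normalisation. We determine how many independent cones are needed for inference on
the mean $\bmu$ of a Gaussian model, in the worst case over $\|\bmu\|^{2}\leq N$ and
unknown landmark covariances with eigenvalues in $[1/2,2]$. For planar figures,
$N^{(4+o(1))N}$ cones are necessary and sufficient to distinguish $\bmu=\mathbf{0}$ from
$\|\bmu\|\geq1$. The lower bound already holds for covariances within $O(1/N)$ of the
identity, whereas $O(N^{4})$ cones suffice under exact isotropy. For fixed $N\geq3$, detecting
a planar mean with $\|\bmu\|^{2}\geq\delta$ takes exactly the order $\delta^{-(4N-6)}$ as
$\delta\to0$. In every fixed dimension $K\geq2$, an explicit example shows that testing the
equality of two mean disks takes at least $N^{(4/K-o(1))N}$ specimens. All the lower bounds
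apply to disks too, and do not depend on computing power.
\end{abstract}

\section{Introduction and the matching principle}

Consider a figure $\mathbf{X}:N\times K$ of $N\geq3$ landmarks in $K$ dimensions. Put
$p=N-1$, remove location with a Helmert submatrix $\mathbf{L}:p\times N$, and whiten the
coordinate axes with their known covariance $\boldsymbol{\Theta}$. The singular value
decomposition gives
$$
  \mathbf{L}\mathbf{X}\boldsymbol{\Theta}^{-1/2}=\bY=\mathbf{V}^{\top}\bD\mathbf{H},
  \qquad r=\|\bD\|=\|\bY\|,\qquad \mathbf{W}=\bD/r ,
$$
where $\|\cdot\|$ is the Frobenius norm. In the approach of \citet{LK93}, the diagonal
matrices $\bD$ and $\mathbf{W}$ are the cone and the disk of the figure. The same
operations applied to the mean of $\bY$ define the mean cone and the mean disk.

Exact shape distributions under normality were studied by \citet{GM93}, and elliptical
cone and disk densities by \citet{DGR03}. \citet{DC10} allow both a nonzero mean and an
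arbitrary covariance among the landmarks. Their general cone density is a series in the
invariant polynomials of \citet{D80}. Since these are hard to evaluate, they return to an
isotropic model in order to estimate the mean and to compare two mean disks. This leaves
the question of what could be inferred if the general densities were available at no
cost.

We answer it for the Gaussian member of their family,
\begin{equation}\label{model}
  \bY\sim\mathcal{N}_{p\times K}(\bmu,\bSig\otimes\bI_{K}),\qquad
  (\bmu,\bSig)\in\mathcal{P}=\{\|\bmu\|^{2}\leq N,\ \tfrac12\bI\leq\bSig\leq2\bI\}.
\end{equation}
The data are the cones of $m$ independent specimens. Let $\mt(\delta)$ be the least $m$
for which some test of $\bmu=\mathbf{0}$ against $\|\bmu\|^{2}\geq\delta$ has both error
probabilities at most $1/4$ throughout $\mathcal{P}$. Let $\me(\delta)$ be the least $m$
for which all eigenvalues of $\bmu^{\top}\bmu$, that is, the squared mean cone, can be
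estimated within $\delta$ with probability at least $3/4$ throughout $\mathcal{P}$. For
planar figures, $K=2$, we prove that
\begin{align}
  \log\mt(\delta)\sim\log\me(\delta)&\sim4N\log(N/\delta)
     &&\text{as } N\to\infty,\ \delta/N\to0,\label{mainA}\\
  \mt(\delta)&\asymp\delta^{-(4N-6)}&&\text{as } \delta\to0,\ N \text{ fixed}.\label{mainB}
\end{align}
Under isotropy $O((N/\delta)^{4})$ cones suffice for the test. Thus the passage to an
unrestricted covariance has a factorial cost in specimens, which no algorithm for
invariant polynomials can remove.

The principle behind the proofs is as follows. Let $x_{1},\dots,x_{p}$ be the
eigenvalues of $\bSig$, and let $\bnu_{i}^{\top}$ be the rows of $\bmu$ in a corresponding
orthonormal eigenbasis. With $\alpha_{i}=\|\bnu_{i}\|^{2}/K$, the cumulants of $r^{2}$ are
multiples of the values of
\begin{equation}\label{Lam}
  \Lambda(f)=\sum_{i=1}^{p}\{f(x_{i})+\alpha_{i}f'(x_{i})\}
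\end{equation}
at the monomials. A central model with eigenvalues $y_{i}$ imitates the mean when
$\sum\alpha_{i}f'(x_{i})=\sum\int_{x_{i}}^{y_{i}}f'$ for polynomials of high degree, and
this is a quadrature formula. The remaining information in a planar cone is quadratic in
the mean. It can be hidden too, by placing the $\bnu_{i}$ alternately along the two
axes. The difficulty is to meet both requirements to nearly the full degree $2p$.

Moment matching is the standard route to rates of this kind. The closest results are
those for finite mixtures of \citet{HK18} and \citet{WY20}. The latter use Gauss
quadrature for lower bounds and polynomial comparison for upper bounds, and we follow
that plan. \citet{BNR20} relate divergences to invariant moments when observations are
subject to a group action. Counting sign changes in moment problems is classical, see
\citet{KS66}, and a finite cumulant criterion for Gaussian quadratic forms appears in
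\citet{A26}. In shape theory, \citet{L93} and \citet{DC17} estimate the mean form by
moments, but they observe $\bY\bY^{\top}$ and hence retain the frame $\mathbf{V}$. We know
of no earlier sample size bounds for the non-isotropic cone or disk.

Section \ref{sec:gen} treats every dimension $K$, with an explicit lower bound and a
general upper bound. Section \ref{sec:fixed} proves (\ref{mainB}) and Section
\ref{sec:many} proves (\ref{mainA}). Section \ref{sec:ex} gives examples, the comparison
with isotropy, and the limits of the results.

\section{Cone moments and sample sizes in $K$ dimensions}\label{sec:gen}

Besides (\ref{Lam}) we use its matrix version
$$
  \bLam(f)=\sum_{i=1}^{p}\{f(x_{i})\bI_{K}+f'(x_{i})\bnu_{i}\bnu_{i}^{\top}\},
  \qquad \Lambda=K^{-1}\tr\bLam .
$$
When $K=2$, regard $\bnu_{i}$ as a complex number and put
$$
  \beta_{i}=\bnu_{i}^{2}/2,\qquad B(h)=\sum_{i}\beta_{i}h(x_{i}),\qquad B_{k}=B(x^{k-1}).
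$$
Then $|\beta_{i}|=\alpha_{i}$, and every complex value of $\beta_{i}$ is possible.

\begin{lem}\label{lem:mgf}
For symmetric $\mathbf{T}:K\times K$ near zero,
\begin{equation}\label{mgf}
  \E\etr(\tfrac12\mathbf{T}\bY^{\top}\bY)
  =\exp\Big\{\sum_{k\geq1}\frac{\tr(\mathbf{T}^{k}\bLam(x^{k}))}{2k}\Big\}.
\end{equation}
If $K=2$, put $c(z)=\sum_{k\geq1}\Lambda(x^{k})z^{k}/k$ and $b(z)=\sum_{k\geq1}B_{k}z^{k}$.
Then, for small real $z_{1},z_{2}$ and the modified Bessel function $I_{0}$,
\begin{equation}\label{mgf2}
  \E\Big[e^{(z_{1}+z_{2})r^{2}/4}I_{0}\Big(\frac{(z_{1}-z_{2})(D_{1}^{2}-D_{2}^{2})}{4}\Big)\Big]
  =e^{(c(z_{1})+c(z_{2}))/2}I_{0}\Big(\frac{|b(z_{1})-b(z_{2})|}{2}\Big).
\end{equation}
In particular, each $\Lambda(x^{k})$ and each $|B_{k}|^{2}$ is a fixed polynomial in
finitely many moments of the planar cone.
\end{lem}
\textit{Proof.} In eigenbases of $\bSig$ and $\mathbf{T}$ the entries of $\bY$ are
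independent. For $\xi\sim\mathcal{N}(\nu,x)$ we have
$2\log\E e^{z\xi^{2}/2}=\sum_{k\geq1}z^{k}(x^{k}/k+\nu^{2}x^{k-1})$, and (\ref{mgf})
follows. For $K=2$ let $\mathbf{T}$ have eigenvalues $z_{1},z_{2}$ and eigenvectors
$e^{\mathrm{i}\theta},\mathrm{i}e^{\mathrm{i}\theta}$. The squared components of $\bnu_{j}$ in this basis are
$\alpha_{j}\pm\re(e^{-2\mathrm{i}\theta}\beta_{j})$. Averaging (\ref{mgf}) over $\theta$ gives
(\ref{mgf2}).

Setting $z_{1}=z_{2}$ recovers $c$. The series $I_{0}(\sqrt{q}/2)-1=q/16+\cdots$ is
invertible under composition, so we also recover $|b(z_{1})-b(z_{2})|^{2}$. Its coefficient
of $z_{1}^{k}z_{2}^{k}$ is $-2|B_{k}|^{2}$. \qed

\medskip
A \emph{design} is a list $(x_{i},\bnu_{i},y_{i})_{i\leq p}$ with $x_{i},y_{i}\in[-1,1]$ and
$\bnu_{i}\in\mathbb{R}^{K}$. Let $\bnu$ be the matrix with rows $\bnu_{i}^{\top}$, and define
$\bLam$, $\Lambda$ and $B$ from $(x_{i},\bnu_{i})$ by the formulas above. For
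$0<\varepsilon\leq1/4$ the design gives two Gaussian models:
\begin{align*}
  \mathbb{P}_{1}:&\quad\bmu=\sqrt{\varepsilon}\,\bnu,&\bSig&=\diag(1+\varepsilon(1+x_{i})),\\
  \mathbb{P}_{0}:&\quad\bmu=\mathbf{0},&\bSig&=\diag(1+\varepsilon(1+y_{i})).
\end{align*}
Both covariances lie between $\bI$ and $(1+2\varepsilon)\bI$.

\begin{lem}\label{lem:chi}
Let $d\geq1$, and suppose that a design satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] $\bLam(f)=\sum_{i}f(y_{i})\bI_{K}$ whenever $\deg f<d$.
\item[(b)] $K=2$, $\Lambda(f)=\sum_{i}f(y_{i})$ whenever $\deg f<d$, and $B_{k}=0$ whenever $2k<d$.
\end{enumerate}
Then the $\chi^{2}$ divergence of $\mathbb{P}_{1}$ from $\mathbb{P}_{0}$, computed for the
statistic $\bY^{\top}\bY$ in case (a) and for $\bD$ in case (b), is at most
$$
  4\cdot2^{Kp/2}e^{\|\bnu\|^{2}/2}(4\varepsilon)^{2d}.
$$
\end{lem}
\textit{Proof.} Let $G=O(p)$ in case (a) and $G=O(p)\times O(2)$ in case (b). The
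$G$-invariant polynomials in $\bY$ are the polynomials in $\bY^{\top}\bY$ in the first case.
They are spanned by the products $r^{2i}(D_{1}^{2}-D_{2}^{2})^{2j}$ in the second. Conditions
(a) and (b) are preserved by the substitution $x\mapsto1+\varepsilon(1+x)$,
$y\mapsto1+\varepsilon(1+y)$, $\bnu\mapsto\sqrt{\varepsilon}\,\bnu$. In case (b),
$|b(z_{1})-b(z_{2})|^{2}$ has no terms of total degree below $d$. Hence, by Lemma
\ref{lem:mgf}, all invariant polynomials of degree below $2d$ in $\bY$ have the same
expectation under the two models.

Let $F_{j,\varepsilon}$ be the density of $\mathbb{P}_{j}$ relative to the standard Gaussian
measure. The Hermite coefficients of $F_{1,\varepsilon}$ are generated by
$$
  \E\, e^{\tr\boldsymbol{\xi}^{\top}\bY-\|\boldsymbol{\xi}\|^{2}/2}
  =\exp\Big\{\sqrt{\varepsilon}\tr\boldsymbol{\xi}^{\top}\bnu
  +\frac{\varepsilon}{2}\sum_{i}(1+x_{i})\|\boldsymbol{\xi}_{i}\|^{2}\Big\},
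$$
and similarly for $F_{0,\varepsilon}$. So the Hermite component of degree $n$ of
$F_{j,\varepsilon}$ is $(4\varepsilon)^{n/2}$ times that of $F_{j,1/4}$. The density of
$\mathcal{N}(\nu,1+s)$ relative to $\mathcal{N}(0,1)$ has squared $L^{2}$ norm
$(1-s^{2})^{-1/2}e^{\nu^{2}/(1-s)}$. Therefore
$\|F_{j,1/4}\|_{2}^{2}\leq(4/3)^{Kp/2}e^{\|\bnu\|^{2}/2}$.

Averaging over $G$, denoted by a bar, is an orthogonal projection that preserves Hermite
degrees. It does not change the law of an invariant statistic. The components of
$\bar F_{1,\varepsilon}-\bar F_{0,\varepsilon}$ of degree below $2d$ vanish, so
$$
  \|\bar F_{1,\varepsilon}-\bar F_{0,\varepsilon}\|_{2}^{2}
  \leq4(4/3)^{Kp/2}e^{\|\bnu\|^{2}/2}(4\varepsilon)^{2d}.
$$
Finally $\bar F_{0,\varepsilon}\geq(3/2)^{-Kp/2}$, since the variances under $\mathbb{P}_{0}$ lie
in $[1,3/2]$. This bounds the divergence between the averaged laws, and passing to a
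statistic cannot increase it. \qed

\medskip
If two laws have $\chi^{2}$ divergence at most $\vartheta$, their $m$-fold products are at
total variation distance at most $\frac12\{(1+\vartheta)^{m}-1\}^{1/2}$. A test between them
with both errors at most $1/4$ therefore needs
\begin{equation}\label{lecam}
  m\geq(\log2)/\vartheta .
\end{equation}
The first example is explicit, and it can be placed at any mean, however large.

\begin{thm}\label{th:leg}
Let $q,L\geq1$ be integers with $Kq+L+K\leq N-1$, and let $0<\delta\leq L/2$. For every
$\bmu_{0}:p\times K$ there are $\bmu_{1}$, $\bSig_{0}$ and $\bSig_{1}$ with
$$
  \bmu_{1}^{\top}\bmu_{1}=\bmu_{0}^{\top}\bmu_{0}+\delta\bI_{K},\qquad
  \bI\leq\bSig_{0},\bSig_{1}\leq(1+\delta/L)\bI,
$$
such that the Gaussian cone laws of $(\bmu_{1},\bSig_{1})$ and $(\bmu_{0},\bSig_{0})$ have
$\chi^{2}$ divergence at most $e^{2KN}(2\delta/L)^{4q+2}$.
\end{thm}
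\textit{Proof.} Let $t_{j},\lambda_{j}$, $j\leq q$, be the Gauss--Legendre nodes and weights on
$[-1,1]$. Form a design with $Kq+L$ rows. For each $j$, take $K$ rows with $x=y=t_{j}$, whose
vectors $\bnu_{i}$ are $\sqrt{L\lambda_{j}}$ times the $K$ coordinate vectors. Add $L$ rows with
$x=-1$, $y=1$ and $\bnu_{i}=\mathbf{0}$. For $\deg f\leq2q$,
$$
  \bLam(f)-\sum_{i}f(y_{i})\bI_{K}
  =L\Big\{f(-1)-f(1)+\sum_{j}\lambda_{j}f'(t_{j})\Big\}\bI_{K}=\mathbf{0}.
$$
Also $\bnu^{\top}\bnu=2L\bI_{K}$. Apply Lemma \ref{lem:chi}(a) with $d=2q+1$ and
$\varepsilon=\delta/(2L)$.

Choose an orthonormal basis of $\mathbb{R}^{p}$ in which the first $Kq+L$ rows of $\bmu_{0}$
vanish, and use the two models just constructed for those rows. In both models give the
other rows unit variance and the mean prescribed by $\bmu_{0}$. They add the same
independent random matrix to $\bY^{\top}\bY$, which cannot increase the divergence. \qed

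\begin{cor}\label{cor:two}
Fix $K\geq2$ and let $N\to\infty$. Then $\mt(1)\geq N^{(4/K-o(1))N}$.

Moreover, consider a test of equality of mean disks, based on $m$ cones or disks from each
of two populations in $\mathcal{P}$ with nonzero means. Suppose that it has level $1/4$, and
power at least $3/4$ whenever one mean has singular values $(1,0,\dots,0)$ and the other
has singular values $(\sqrt2,1,\dots,1)$. Then $m\geq N^{(4/K-o(1))N}$.
\end{cor}
\textit{Proof.} In Theorem \ref{th:leg} take $\delta=1$, $L=\lceil N/\log N\rceil$ and the
largest admissible $q$, so that $q\sim N/K$. The divergence is at most $N^{-(4/K-o(1))N}$.
For the first claim use $\bmu_{0}=\mathbf{0}$ and (\ref{lecam}). For the second take $\bmu_{0}$
of rank one and norm one. Draw the first sample from $(\bmu_{0},\bSig_{0})$, and the second
from either of the two models. \qed

\medskip
We turn to upper bounds. Consider two models in $\mathcal{P}$ with ordered eigenvalues
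$x_{1}\leq\dots\leq x_{p}$ and $y_{1}\leq\dots\leq y_{p}$. Their weights are
$\alpha_{i},\tilde\alpha_{i}$, and their functionals (\ref{Lam}) are $\Lambda,\tilde\Lambda$. Put
\begin{gather*}
  w=\sum_{i}\big(1_{[x_{i},\infty)}-1_{[y_{i},\infty)}\big),\qquad
  \Delta=\max_{i}|x_{i}-y_{i}|,\\
  J(g)=\int g(x)w(x)\,dx-\sum_{i}\alpha_{i}g(x_{i})+\sum_{i}\tilde\alpha_{i}g(y_{i}).
\end{gather*}
Then $J(f')=\tilde\Lambda(f)-\Lambda(f)$. Because of the ordering, $|w|\geq1$ between
$x_{i}$ and $y_{i}$, and $w$ has there the sign of $y_{i}-x_{i}$.

\begin{lem}\label{lem:sign}
Suppose that $|\Lambda(x^{k})-\tilde\Lambda(x^{k})|\leq\kappa$ for $1\leq k\leq2p$. Then
$$
  \Delta\leq12\kappa^{1/(2p)},\qquad
  \Big|\sum\alpha_{i}-\sum\tilde\alpha_{i}\Big|\leq p\Delta+\kappa .
$$
If the second model is central and $y_{i}<x_{i}$ for some $i$, then
$\Delta\leq12\kappa^{1/(2p-1)}$.
\end{lem}
\textit{Proof.} The bound on the weights follows from $|J(1)|\leq\kappa$. For the other
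bounds we may assume, by continuity, that the $2p$ eigenvalues are distinct. Call one of
them outgoing if $|w|$ increases there, and incoming otherwise. There are $p$ of each kind.

From left to right, record a minus sign at each $x_{i}$, a plus sign at each $y_{i}$, and
the sign of $w$ on each gap where $w\neq0$. An incoming point has the same sign as the
recorded gaps next to it, and a gap with $w=0$ is followed by an outgoing point. So every
change of sign is adjacent to an outgoing point. Each of these accounts for at most two
changes, and the first for at most one. There are thus $n\leq2p-1$ changes. Put a root at
the location of each change, counting multiplicity. We obtain a polynomial $g$ of degree
$n$, with leading coefficient $\pm1$ and roots in $[1/2,2]$, such that
$$
  gw\geq0,\qquad g(x_{i})\leq0,\qquad g(y_{i})\geq0 .
$$
The absolute values of its coefficients sum to at most $3^{n}$, so $J(g)\leq3^{n}\kappa$. By
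the Korkin--Zolotarev theorem \citep{DL93}, a monic polynomial of degree $n$ has $L^{1}$
norm at least $4(\Delta/4)^{n+1}$ on an interval of length $\Delta$. Hence
$$
  4(\Delta/4)^{n+1}\leq\int|gw|\leq J(g)\leq3^{n}\kappa .
$$
Since $\Delta<4$, this remains true with $2p-1$ in place of $n$, which gives the first bound.

If $y_{i}<x_{i}$ for some $i$, then $w$ takes a negative value, so some $y_{j}$ is outgoing.
When $\tilde\alpha_{j}=0$, no sign need be recorded at $y_{j}$. That point then accounts for
at most one change, and for none if it is the first point. Thus $n\leq2p-2$, and the last
bound follows in the same way. \qed

\begin{thm}\label{th:up}
For every $K$ there is $C_{K}$ such that $\mt(\delta)\leq(C_{K}N/\delta)^{4N-4}$ for all
$N\geq3$ and $0<\delta\leq N$. For $K=2$ the same bound holds for $\me(\delta)$.
\end{thm}
\textit{Proof.} Constants in this proof depend only on $K$. By (\ref{mgf}), the function
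$M(z)=\E e^{zr^{2}/2}$ satisfies
$$
  \log M(z)=\frac K2\sum_{k\geq1}\frac{\Lambda(x^{k})}{k}z^{k},\qquad
  |\log M(z)|\leq KN\quad(|z|\leq1/4).
$$
Its empirical version has mean square error at most $M(1/4)/m\leq e^{KN}/m$ at each point
of the circle $|z|=1/8$. Choose a model in the compact set $\mathcal{P}$ whose function
$\tilde M$ is nearest to the empirical one in $L^{2}$ of this circle. By Markov's
inequality and Cauchy's formula, with probability at least $7/8$,
$$
  \sup_{|z|\leq1/16}|\tilde M(z)/M(z)-1|\leq C^{N}m^{-1/2}.
$$
When the right side is at most $1/2$, take logarithms and use Cauchy's estimates. The
hypothesis of Lemma \ref{lem:sign} then holds with $\kappa=C^{N}m^{-1/2}$, for a larger $C$.
If $\kappa\leq1$, the fitted value of $\|\bmu\|^{2}$ has error at most
$13Kp\,\kappa^{1/(2p)}$. This is at most $\delta/3$ for $m$ of order $(C_{K}N/\delta)^{4p}$, and the
test rejects when the fitted value exceeds $\delta/2$.

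For $K=2$ the eigenvalues of $\bmu^{\top}\bmu$ are $\|\bmu\|^{2}/2\pm|B_{1}|$. The terms of
degree two in (\ref{mgf2}) give
$$
  |B_{1}|^{2}=\tfrac14\E(D_{1}^{2}-D_{2}^{2})^{2}-\tfrac12\Var(r^{2}).
$$
Since $\E r^{8}\leq CN^{4}$, sample moments estimate $|B_{1}|^{2}$ within $CN^{2}m^{-1/2}$ with
probability at least $7/8$. So $(CN/\delta)^{4}$ cones estimate $|B_{1}|$ within $\delta/2$. \qed

\section{Central versus non-central: the exact planar exponent}\label{sec:fixed}

In this section $K=2$, $p\geq2$ is fixed, and constants may depend on $p$. We show that a
planar mean can be hidden to order $2p-1$, and no further.

\begin{lem}\label{lem:cheb}
There is a design with $\bnu\neq\mathbf{0}$ that satisfies condition (b) of Lemma
\ref{lem:chi} with $d=2p-1$.
\end{lem}
\textit{Proof.} We use nodes in $(-2,2)$; halving all $x_{i},y_{i},\beta_{i}$ at the end gives
a design. Define monic Chebyshev polynomials by $S_{k}(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$.
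They satisfy
$$
  S_{p}+S_{p-2}=zS_{p-1},\qquad S_{p-1}^{2}-S_{p}S_{p-2}=1 .
$$
Let $P=\prod(z-x_{i})$ be a real monic polynomial close to $S_{p}$. For $\eta>0$ put
$\beta_{i}=\eta/P'(x_{i})$ and $\alpha_{i}=|\beta_{i}|$. Lagrange interpolation gives $B_{k}=0$ for
$k\leq p-1$, as required.

Let $t$ be the polynomial of degree below $p$ with $t(x_{i})=\operatorname{sign}P'(x_{i})$. Then
$\eta t/P=\sum\alpha_{i}/(z-x_{i})$. Expand at infinity,
\begin{equation}\label{laurent}
  Pe^{-\eta t/P}=Q(z)+\sum_{k\geq1}E_{k}(P,\eta)z^{-k},
\end{equation}
with $Q$ monic of degree $p$. For small $\eta$, $Q$ has simple roots $y_{i}\in(-2,2)$. If
$E_{1}=\dots=E_{p-2}=0$, then
$$
  \log\frac{Pe^{-\eta t/P}}{Q}
  =\sum_{k\geq1}\frac{\sum_{i}y_{i}^{k}-\Lambda(x^{k})}{k\,z^{k}}=O(z^{-(2p-1)}),
$$
and the lemma follows. For $p=2$ there is nothing more to prove, so let $p\geq3$.

Write $t^{2}=1+PR$, and let $Z$ be the remainder of $tR$ on division by $P$. Modulo
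polynomials, $t^{2}/P$ equals $1/P$, and $t^{3}/P^{2}$ equals $Z/P+t/P^{2}$. So for $k\leq p-2$
the function $E_{k}/\eta^{3}$ is analytic at $\eta=0$, where it equals $-1/6$ times the
coefficient of $z^{-k}$ in $Z/P$. These $p-2$ coefficients vanish exactly when
$\deg Z\leq1$. At $P=S_{p}$ we have $t=S_{p-1}$, $R=S_{p-2}$ and $Z=z$, so they do vanish. By
the implicit function theorem it suffices to show that their differential in the $p$ free
coefficients of $P$ has a kernel of dimension at most two.

Denote first variations at $S_{p}$ by dots, and let $\dot P$ be in the kernel. The variation
of $Z/P$ is $\dot Z/P-z\dot P/P^{2}$, whose second term is $O(z^{-p})$. Hence $\deg\dot Z\leq1$.
Since $tZ\equiv t^{2}R\equiv R$ modulo $P$, we can write $tZ=R+PH$ with $H$ a polynomial. At
$S_{p}$ we have $H=1$, and comparison of degrees shows that $\dot H$ is constant. Varying the
identity $t^{2}-PtZ+P^{2}H=1$ gives
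\begin{equation}\label{pell}
  (2P-zt)\dot P-(zP-2t)\dot t-Pt\dot Z+P^{2}\dot H=0 .
\end{equation}
At $z=2\cos\theta$ the polynomials $2P-zt$ and $zP-2t$ equal $2\cos p\theta$ and
$2\cos(p+1)\theta$. They are coprime, and the second has degree $p+1$. So a polynomial
solution of (\ref{pell}) with $\deg\dot P\leq p$ is determined by $(\dot Z,\dot H)$. Those with
$\deg\dot Z\leq1$ and $\dot H$ constant thus form a space of dimension at most three. This
space contains $(\dot P,\dot t,\dot Z,\dot H)=(P,0,-z,-2)$, for which $\deg\dot P=p$. Its
subspace with $\deg\dot P<p$ therefore has dimension at most two. \qed

\medskip
The converse needs the second singular value, since Lemma \ref{lem:sign} alone gives only
the exponent $1/(2p)$.

\begin{lem}\label{lem:ineq}
Consider a planar model in $\mathcal{P}$, and a central one with eigenvalues $y_{i}$. Suppose
that $0<\kappa\leq1$ and
$$
  \Big|\Lambda(x^{k})-\sum_{i}y_{i}^{k}\Big|\leq\kappa,\qquad|B_{k}|^{2}\leq\kappa
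  \qquad(1\leq k\leq2p).
$$
Then $\|\bmu\|^{2}\leq C\kappa^{1/(2p-1)}$.
\end{lem}
\textit{Proof.} Use the notation of Lemma \ref{lem:sign}. It suffices to prove
$\Delta^{2p-1}=O(\kappa)$. By that lemma we may assume that $x_{i}\leq y_{i}$ for every $i$, so
that $w\geq0$. We may also assume that $\Delta\geq\kappa$, so that $\alpha_{i}=O(\Delta)$. Translate the
variable so that $x_{1}=0$; this changes the hypotheses only by constant factors. All nodes
now lie in $[0,\rho]$, where $\rho=y_{p}\geq\Delta$. Put
$$
  P=\prod_{i}(x-x_{i}),\qquad P_{i}=\frac{P}{x-x_{i}},\qquad
  T=\sum_{i}\alpha_{i}P_{i},\qquad\tau=J(x^{2p-1}).
$$
The coefficients of $T$, and the non-leading coefficients of $P$ and $P_{i}$, are $O(\rho)$.
As $B(P_{i})=\beta_{i}P'(x_{i})$, we have
\begin{equation}\label{gam}
  \alpha_{i}^{2}P'(x_{i})^{2}=|B_{p}|^{2}+O(\rho\kappa)\qquad\text{for every } i .
\end{equation}
We bound $\tau$ from both sides.

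First take $f=(P-T)^{2}$. Since $T(x_{i})=\alpha_{i}P'(x_{i})$,
$$
  2p\tau+O(\rho\kappa)=J(f')=\sum_{i}f(y_{i})+\sum_{i}\alpha_{i}^{2}P'(x_{i})^{2}
  -2\sum_{i}\alpha_{i}^{2}P'(x_{i})T'(x_{i}).
$$
The last sum is the coefficient of $z^{-1}$, at infinity, in
$$
  P(z)T'(z)\sum_{i}\frac{\beta_{i}}{z-x_{i}}\sum_{j}\frac{\bar\beta_{j}}{z-x_{j}},
$$
because the terms with $i\neq j$ are polynomials. It is therefore a combination of the
products $B_{k}\bar B_{l}$, $k+l\leq2p-1$, with coefficients $O(\rho)$. So it is
$O(\rho\kappa)$. Using $f\geq0$ and (\ref{gam}), we get
\begin{equation}\label{taulow}
  \tau\geq\tfrac12|B_{p}|^{2}-O(\rho\kappa).
\end{equation}

Next take $g=(x-y_{p})P_{p}^{2}$ and put $\lambda=y_{p}-x_{p}$. Then
$$
  \tau+O(\rho\kappa)=J(g)=\alpha_{p}\lambda P_{p}(x_{p})^{2}-\int(y_{p}-x)P_{p}^{2}w\,dx .
$$
Now $\alpha_{p}\lambda\leq(\alpha_{p}^{2}+\lambda^{2})/2$, and $w\geq1$ on $[x_{p},y_{p})$. With
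(\ref{gam}) this gives $\tau\leq\frac12|B_{p}|^{2}-G_{1}-G_{2}+O(\rho\kappa)$, where
$$
  G_{1}=\int_{0}^{x_{p}}(y_{p}-x)P_{p}^{2}w\,dx,\qquad
  G_{2}=\int_{x_{p}}^{y_{p}}(y_{p}-x)\{P_{p}(x)^{2}-P_{p}(x_{p})^{2}\}\,dx .
$$
Both terms are nonnegative, and (\ref{taulow}) shows that $G_{1}+G_{2}=O(\rho\kappa)$. It
remains to prove that $G_{1}+G_{2}\geq c\rho\Delta^{2p-1}$ for some $c>0$.

Suppose that $\lambda\geq\Delta/2$. The polynomial $P_{p}(x_{p}+v)^{2}$ has nonnegative
coefficients in $v$, so
$P_{p}(x_{p}+v)^{2}-P_{p}(x_{p})^{2}\geq v^{2p-2}+x_{p}v^{2p-3}$ for $v\geq0$. Hence
$G_{2}\geq c\lambda^{2p-1}(\lambda+x_{p})=c\rho\lambda^{2p-1}$.

Suppose instead that $\lambda<\Delta/2$, and choose $i$ with $y_{i}-x_{i}=\Delta$. The interval
$[x_{i},x_{i}+\Delta/2]$ lies to the left of $x_{p}$, and $w\geq1$ on it. On a subset of
measure at least $\Delta/4$, the distances to $x_{1},\dots,x_{p-1},y_{p}$ are all at least
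$\Delta/(8p)$. Among the $2p-1$ linear factors of $(y_{p}-x)P_{p}^{2}$ are $x-x_{1}$ and
$y_{p}-x$, and one of these is at least $\rho/2$. Thus
$G_{1}\geq(\Delta/4)(\rho/2)(\Delta/(8p))^{2p-2}$. \qed

\begin{thm}\label{th:fixed}
Let $K=2$ and $N\geq3$. There are positive constants $c_{N},C_{N},\delta_{N}$ such that
$$
  c_{N}\delta^{-(4N-6)}\leq\mt(\delta)\leq C_{N}\delta^{-(4N-6)}\qquad(0<\delta\leq\delta_{N}).
$$
\end{thm}
\textit{Proof.} Note that $4N-6=2(2p-1)$. For the lower bound, take the design of Lemma
\ref{lem:cheb} with $\varepsilon=\delta/\|\bnu\|^{2}$, and apply Lemma \ref{lem:chi} and
(\ref{lecam}).

For the upper bound, Lemma \ref{lem:mgf} provides a finite vector of cone moments in which
$\Lambda(x^{k})$ and $|B_{k}|^{2}$, $k\leq2p$, are polynomials. By Chebyshev's inequality its
sample version has error at most $C_{1}m^{-1/2}$ with probability at least $3/4$, uniformly
over $\mathcal{P}$. Accept $\bmu=\mathbf{0}$ when the sample vector lies within $C_{1}m^{-1/2}$ of
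the vector of some central model in $\mathcal{P}$. This test has level $1/4$. Suppose that it
accepts while the error bound holds. Polynomials are Lipschitz on bounded sets, so Lemma
\ref{lem:ineq} applies with $\kappa=C_{2}m^{-1/2}$, and gives $\|\bmu\|^{2}\leq Cm^{-1/(4p-2)}$.
This is less than $\delta$ when $m$ is a sufficiently large multiple of $\delta^{-(4p-2)}$. \qed

\section{The planar case with many landmarks}\label{sec:many}

Lemma \ref{lem:cheb} is perturbative and gives no control of $\|\bnu\|$ as $N$ grows. For
(\ref{mainA}) we need $\|\bnu\|^{2}$ of order $N$, and we obtain it by giving up a small
fraction of the matching order. We start from a quadrature rule of Bernstein--Szeg\H{o}
type \citep{S75}, and correct it by the iteration of \citet{G50}.

\begin{lem}\label{lem:big}
Let $K=2$ and $0<\gamma\leq1/8$. There is $a>0$ such that, for all sufficiently large $N$,
some design satisfies condition (b) of Lemma \ref{lem:chi} with
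$$
  d=2N-4\lceil\gamma N\rceil,\qquad\gamma aN\leq\|\bnu\|^{2}\leq2N .
$$
\end{lem}
\textit{Proof.} Put $\ell=\lceil\gamma N\rceil$, and let $0<a\leq1/8$ be chosen later. Throughout,
$N$ is large in terms of $\gamma$ and $a$, while $C$ denotes constants that are
\emph{independent} of $\gamma$, $a$ and $N$. We write $\|\cdot\|_{\infty}$ for the supremum norm
on $[-1,1]$, and use Markov's inequality
$\|g'\|_{\infty}\leq(\deg g)^{2}\|g\|_{\infty}$.

Let $\mathcal{V}$ be the space of pairs $(g,h)$ of real polynomials with $\deg g\leq d-2$ and
$\deg h\leq d/2-2$, normed by $\max(\|g\|_{\infty},\|h\|_{\infty})$. For
$\xi=(x_{j},y_{j},\alpha_{j})_{j\leq p}$ define $\mathcal{F}(\xi)\in\mathcal{V}^{*}$ by
$$
  \mathcal{F}(\xi)(g,h)=\sum_{j=1}^{p}\Big\{\int_{y_{j}}^{x_{j}}g
  +\alpha_{j}\big(g(x_{j})+(-1)^{j}h(x_{j})\big)\Big\}.
$$
A zero of $\mathcal{F}$ with $x_{j},y_{j}\in[-1,1]$ and $\alpha_{j}>0$ gives a design satisfying
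(b), on setting $\beta_{j}=(-1)^{j}\alpha_{j}$. For this design $\|\bnu\|^{2}=2\sum\alpha_{j}$.

\medskip\noindent\emph{Step 1: an approximate zero.} With $\zeta=e^{\mathrm{i}\theta}$, put
$$
  \psi(\theta)=2\ell\arg(1+a\zeta)=2\ell\sum_{k\geq1}\frac{(-1)^{k-1}a^{k}}{k}\sin k\theta,
  \qquad\varphi(\theta)=N\theta-\psi(\theta).
$$
Then $N/2\leq\varphi'\leq3N/2$, and $\ell a\sin\theta\leq\psi\leq\pi\ell a$ on $[0,\pi]$. Define
$\theta_{j}$ by $\varphi(\theta_{j})=j\pi$, so that $\theta_{0}=0$, $\theta_{N}=\pi$ and
$\theta_{j+1}-\theta_{j}\geq2\pi/(3N)$. The starting point $\xi_{0}$ is
$$
  x_{j}=\cos\theta_{j},\qquad y_{j}=\cos\frac{j\pi}{N},\qquad
  \alpha_{j}=\frac{\psi(\theta_{j})\sin\theta_{j}}{\varphi'(\theta_{j})}\qquad(1\leq j\leq p).
$$
We have $2N^{-3}\leq\alpha_{j}\leq1/2$, and the nodes are at distance at least $1/(2N^{2})$
from $\pm1$.

The function
$$
  e^{\mathrm{i}\varphi}=\zeta^{N-\ell}\Big(\frac{\zeta+a}{1+a\zeta}\Big)^{\ell}
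$$
is analytic in the closed unit disc and has a zero of order $N-\ell$ at the origin. So
$\int_{0}^{2\pi}Fe^{\mathrm{i}k\varphi}d\theta=0$ for $k\neq0$ and every trigonometric polynomial $F$
of degree below $|k|(N-\ell)$. An integration by parts gives the same conclusion with
$F\varphi'$ in place of $F$. Let $\sum''$ denote a sum over $0\leq j\leq N$ with the end terms
halved. Poisson summation in the variable $\varphi$ now yields
\begin{align}
  \sum\nolimits''\frac{f(x_{j})}{\varphi'(\theta_{j})}&=\frac1\pi\int_{0}^{\pi}f(\cos\theta)\,d\theta,
     &&\deg f<2(N-\ell),\label{Q1}\\
  \sum\nolimits''\frac{(-1)^{j}f(x_{j})}{\varphi'(\theta_{j})}&=0,&&\deg f<N-\ell,\label{Q2}\\
  \sum\nolimits''f(x_{j})&=\frac1\pi\int_{0}^{\pi}f(\cos\theta)\varphi'(\theta)\,d\theta,
     &&\deg f<2(N-\ell).\label{Q3}
\end{align}
Subtract (\ref{Q3}) from its version with $a=0$, and integrate by parts. Writing
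$A(\cos\theta)=\psi(\theta)\sin\theta$, we get
$$
  \sum_{j=1}^{p}\int_{x_{j}}^{y_{j}}g=\frac1\pi\int_{0}^{\pi}(gA)(\cos\theta)\,d\theta
  \qquad(\deg g\leq d-2).
$$
Truncating the series for $\psi$ at $k=\ell-1$ gives a polynomial $A_{0}$ of degree at most
$\ell$, with $A_{0}(\pm1)=0$ and $\|A-A_{0}\|_{\infty}\leq3a^{\ell}$. Apply (\ref{Q1}) to $gA_{0}$ and
(\ref{Q2}) to $hA_{0}$, noting that $\sum''1/\varphi'(\theta_{j})=1$. This gives
\begin{equation}\label{start}
  \|\mathcal{F}(\xi_{0})\|\leq9a^{\ell},\qquad\Big|\sum_{j}\alpha_{j}-\ell a\Big|\leq6a^{\ell}.
\end{equation}

\medskip\noindent\emph{Step 2: interpolation.} The spacing of the $\theta_{j}$ gives
$$
  |x_{j}-x_{k}|\geq\frac{2(\theta_{j}-\theta_{k})^{2}}{\pi^{2}}\geq\frac{(j-k)^{2}}{2N^{2}},\qquad
  \prod_{k\neq j}|x_{j}-x_{k}|\geq\frac{\{(j-1)!\,(p-j)!\}^{2}}{(2N^{2})^{p-1}}\geq C^{-N}.
$$
Each factor is at most $2$, so every subproduct is also at least $C^{-N}$, for a larger $C$. By Lagrange's
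formula, a polynomial of degree $n$ that is bounded by one at any $n+1$ of the $x_{j}$ has
norm at most $C^{N}$. The same holds for the $y_{j}$.

\medskip\noindent\emph{Step 3: the differential is onto, with a bound.} Put $s_{j}=(-1)^{j}$.
The partial derivatives of $\mathcal{F}(\xi)(g,h)$ in $y_{j}$, $\alpha_{j}$ and $x_{j}$ are
\begin{equation}\label{partials}
  -g(y_{j}),\qquad(g+s_{j}h)(x_{j}),\qquad g(x_{j})+\alpha_{j}(g+s_{j}h)'(x_{j}).
\end{equation}
Suppose that at $\xi_{0}$ they are all at most one in modulus. We claim that
$\|g\|_{\infty},\|h\|_{\infty}\leq C^{N}$.

Let $U(\cos\theta)=\sin N\theta/\sin\theta$, the polynomial of degree $p$ with zeros $y_{j}$. By
Step 2, the remainder of $g$ on division by $U$ has norm at most $C^{N}$. Subtracting it,
we may assume that $g=Uu$ with $\deg u\leq N-4\ell-1$, and that the quantities
(\ref{partials}) are bounded by $C^{N}$. Define polynomials in $x=\cos\theta$ by
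$$
  \omega=|1+a\zeta|^{2\ell},\qquad
  v=\frac{\im(1+a\zeta)^{2\ell}}{\sin\theta}=\frac{\omega\sin\psi}{\sin\theta},\qquad
  E=uv+\omega h .
$$
Here $\deg\omega=\ell$ and $\deg v\leq2\ell-1$, so $\deg E<p$. Also $C^{-N}\leq\omega\leq C^{N}$ and
$\|v\|_{\infty}\leq C^{N}$. Substituting for $h$ gives
\begin{equation}\label{key}
  g+s_{j}h=\frac{u}{\sin\theta}\{\sin(\varphi+\psi)-s_{j}\sin\psi\}+\frac{s_{j}E}{\omega}.
\end{equation}
The expression in braces vanishes at $\theta_{j}$, where its derivative is
$s_{j}\varphi'\cos\psi$. The second quantity in (\ref{partials}) is therefore
$s_{j}E(x_{j})/\omega(x_{j})$. By Step 2, $\|E\|_{\infty}\leq C^{N}$, and then
$\|(E/\omega)'\|_{\infty}\leq C^{N}$. By (\ref{key}) and the definition of $\alpha_{j}$, the third
quantity equals
$$
  \frac{s_{j}u(x_{j})}{\sin\theta_{j}}\{\sin\psi(\theta_{j})-\psi(\theta_{j})\cos\psi(\theta_{j})\}
  +O(C^{N}).
$$
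Hence $|u(x_{j})|\leq C^{N}$ unless $|\sin\psi-\psi\cos\psi|<1$ at $\theta_{j}$. Call such an index
bad.

There are at most $\ell$ bad indices. Indeed, $\psi/\ell$ does not depend on $N$, is positive
on $(0,\pi)$, and has there the single critical point $\theta_{*}=\arccos(-a)$. Discard the
$\theta_{j}$ within $\gamma/20$ of $0$, $\theta_{*}$ or $\pi$; there are at most
$\gamma N/10+3\leq\ell/2$ of them. On each of the two remaining intervals, $\psi$ is monotone
and at least $cN$, and its values at consecutive nodes differ by at least $c$. Here $c>0$
depends only on $\gamma$ and $a$. At a bad node $|\cos\psi|<2/(cN)$, so $\psi$ is within
$\pi/(cN)$ of an odd multiple of $\pi/2$. For large $N$, each multiple serves at most one
node in each interval. Since $0\leq\psi\leq\pi\ell a$, at most $\ell a+1$ multiples occur.
This adds at most $2\ell a+2\leq\ell/2$ bad indices.

Thus $|u|\leq C^{N}$ at $p-\ell>\deg u$ nodes or more, and Step 2 gives
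$\|u\|_{\infty}\leq C^{N}$. The claim follows from $g=Uu$ and $h=(E-uv)/\omega$.

By duality there is an absolute constant $C_{0}\geq1$ with the following property. For every
$\Phi\in\mathcal{V}^{*}$, the equation $D\mathcal{F}(\xi_{0})\chi=\Phi$ has a solution
$\chi\in\mathbb{R}^{3p}$ with maximum norm $|\chi|\leq C_{0}^{N}\|\Phi\|$.

\medskip\noindent\emph{Step 4: an exact zero.} Choose $a$ so small that
$a^{\gamma}\leq1/(2C_{0}^{2})$, and put $R=18C_{0}^{N}a^{\ell}$. Then
$R\leq C_{0}^{N}R\leq18\cdot2^{-N}$. In the ball $|\xi-\xi_{0}|\leq R$ the nodes stay in $[-1,1]$
and the weights stay in $(0,1)$. Markov's inequality gives there
$$
  \|D\mathcal{F}(\xi)-D\mathcal{F}(\xi_{0})\|\leq CN^{5}R\leq\tfrac12C_{0}^{-N}.
$$
Define $\xi_{k+1}=\xi_{k}+\chi_{k}$, where $D\mathcal{F}(\xi_{0})\chi_{k}=-\mathcal{F}(\xi_{k})$ and
$|\chi_{k}|\leq C_{0}^{N}\|\mathcal{F}(\xi_{k})\|$. By (\ref{start}) and induction, the iterates stay in
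the ball and $\|\mathcal{F}(\xi_{k+1})\|\leq\frac12\|\mathcal{F}(\xi_{k})\|$. They converge to a zero
of $\mathcal{F}$, at which $\sum\alpha_{j}=\ell a+o(1)$. \qed

\begin{thm}\label{th:many}
Let $K=2$ and $0<\gamma<1$. There are $c_{\gamma},C_{\gamma}>0$ and $N_{\gamma}$ such that, for
$N\geq N_{\gamma}$ and $0<\delta\leq c_{\gamma}N$,
$$
  \mt(\delta)\geq(c_{\gamma}N/\delta)^{(4-\gamma)N}.
$$
The bound holds for a single pair of models, one central and one with
$\|\bmu\|^{2}=\delta$, whose covariances both lie between $\bI$ and $(1+C_{\gamma}\delta/N)\bI$.
\end{thm}
\textit{Proof.} Apply Lemma \ref{lem:big} with $\gamma/9$ in place of $\gamma$. Then
$2d\geq(4-\gamma)N$ for large $N$. Take $\varepsilon=\delta/\|\bnu\|^{2}\leq9\delta/(\gamma aN)$, which
is at most $1/4$ when $c_{\gamma}$ is small. Lemma \ref{lem:chi} and (\ref{lecam}) give
$m\geq C^{-N}(4\varepsilon)^{-2d}$. Since $2d\geq N$, the factor $C^{-N}$ can be absorbed in
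$c_{\gamma}$. \qed

\begin{cor}
For $K=2$, relation (\ref{mainA}) holds. In particular, $\mt(1)$ and $\me(1)$ are both
$N^{(4+o(1))N}$. For fixed $N\geq3$ and small $\delta$,
$$
  c_{N}\delta^{-(4N-6)}\leq\me(\delta)\leq C_{N}\delta^{-(4N-4)}.
$$
\end{cor}
\textit{Proof.} Estimates of the two eigenvalues within $\delta$ give $\|\bmu\|^{2}$ within
$2\delta$, so $\me(\delta)\geq\mt(5\delta)$. Combine this with Theorems \ref{th:up},
\ref{th:fixed} and \ref{th:many}. \qed

\section{Example: triangles and mouse vertebrae}\label{sec:ex}

For triangles, $N=3$ and $K=2$, an extremal pair can be written down. The design
$x=(-1,1)$, $y=(1,1)$, $\bnu=\sqrt2\,\bI_{2}$ satisfies condition (b) with $d=3$. For
$0<\delta\leq1$ it gives the models
$$
  \bmu=\sqrt{\delta/2}\;\bI_{2},\quad\bSig=\diag(1,1+\delta/2)
  \qquad\text{and}\qquad
  \bmu=\mathbf{0},\quad\bSig=(1+\delta/2)\bI_{2}.
$$
The first has an equilateral mean triangle, in whitened coordinates. The second is central
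and isotropic. Their cone laws have $\chi^{2}$ divergence at most $16e^{2}\delta^{6}$, and
Theorem \ref{th:fixed} shows that the power $6$ cannot be raised.

The mouse vertebrae analysed by \citet{DC10} have $N=6$ and $K=2$. For this format, with
an unrestricted covariance, $\mt(\delta)\asymp\delta^{-18}$. Equivalently, the smallest norm
$\|\bmu\|$ that can be detected uniformly has order $m^{-1/36}$. Large means do not restore
the usual rate of estimation. By Theorem \ref{th:leg} with $q=L=1$, the squared mean cone
cannot be estimated uniformly at a rate better than $m^{-1/6}$ in any neighbourhood of
$(\bmu_{0},\bI)$, whatever $\bmu_{0}$ is. These are statements about the non-isotropic model,
and not about the isotropic fit reported in that paper.

The factorial cost needs both the unrestricted covariance and the loss of the frame
$\mathbf{V}$. If $\bSig=\sigma^{2}\bI$ with $\sigma^{2}\in[1/2,2]$ unknown, then
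$$
  \|\bmu\|^{4}=(\E r^{2})^{2}-\tfrac12Kp\Var(r^{2}).
$$
For fixed $K$, the mean and variance of $r^{2}$ are $O(N)$ and its fourth central moment is
$O(N^{2})$. Sample moments therefore estimate the right side with error
$O_{P}(N^{2}m^{-1/2})$, and $O((N/\delta)^{4})$ cones suffice for the test. If instead $\bSig$ is
unrestricted but $\bY\bY^{\top}=\mathbf{V}^{\top}\bD^{2}\mathbf{V}$ is observed, the same identity
applies to each row separately, with $p=1$. This is the moment method of \citet{L93}, and
it needs a sample size polynomial in $N$ and $1/\delta$.

Finally, we record the scope of the results. The lower bounds pass to disks, which are
functions of cones, and to any class of elliptical generators that contains the Gaussian
one. We make no claim for a single known non-Gaussian generator, and the upper bounds use
the cone rather than the disk alone. Two gaps remain. For fixed $N$, the planar estimation
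exponent is located only between $4N-6$ and $4N-4$. For $K\geq3$, the ratio
$\log\mt(1)/(N\log N)$ is located, in the limit, only between $4/K$ and $4$.

\end{document}
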